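# A Short Proof of the Error Bounds for Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Munos (2004) that bounds the loss of Approximate Value Iteration by the weighted $L_1$ or $L_2$-norms of its approximation errors. The hypothesis of that theorem makes the powers of each Bellman operator Lipschitz in one fixed norm, with summable constants. One telescoping sum, used twice, then gives the bound with its original constant.

## 1 Introduction

We consider **Approximate Value Iteration** (AVI) for a discounted *Markov Decision Problem* (MDP). This algorithm computes

$$V_{n+1}=\mathcal A\mathcal TV_n, \tag{1}$$

that is, an exact Bellman update $\mathcal T$ followed by a fit $\mathcal A$. The fit is usually a regression, so its error is controlled only on average over the states. Munos (2004, Theorem 2) showed that such control is enough, provided the dynamics do not concentrate mass too quickly. Our aim is to prove that theorem as simply as possible, with the same hypothesis and the same constant.

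The original proof rests on componentwise upper and lower bounds. This method was developed in (Munos, 2007; Munos & Szepesvári, 2008; Farahmand et al., 2010; Scherrer et al., 2012) and remains in use (Haußmann et al., 2026). The simplest alternative we know is the argument of Chen and Jiang (2019) for a related bound. Section 5.1 compares our proof with both.

The state space $X$ is finite or countable, and $A$ is the set of actions. Action $a$ leads from $x$ to $y$ with probability $p(x,a,y)$ and reward $r(x,a,y)$. The *discount factor* is $\gamma\in[0,1)$. Rewards are bounded, and a *vector* is a bounded function on $X$. Absolute values, powers and inequalities of vectors are taken componentwise.

A *policy* $\pi:X\to A$ has transition matrix $P^\pi(x,y)=p(x,\pi(x),y)$. For a vector $W$, set

$$\mathcal TW(x)=\sup_{a\in A}\sum_y p(x,a,y)\,[r(x,a,y)+\gamma W(y)],$$

and define $\mathcal T^\pi W(x)$ by taking $a=\pi(x)$ instead of the supremum. We call both $\mathcal T$ and the $\mathcal T^\pi$ *Bellman operators*. Their fixed points are the *optimal value function* $V^*$ and the *value functions* $V^\pi$ (Puterman, 1994). Throughout, $\pi_n$ is a policy *greedy* w.r.t. $V_n$, which means that $\mathcal T^{\pi_n}V_n=\mathcal TV_n$.

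Section 2 recalls the $L_\infty$ case. Sections 3 and 4 state one lemma each, and Section 5 states the main result, Theorem 1. The Appendix contains the proofs.

A distribution $\mu$ on $X$ is written as a row vector. For real $i\ge1$, the $L_{i,\mu}$-(semi)norm is $\|u\|_{i,\mu}\stackrel{\text{def}}{=}(\mu|u|^i)^{1/i}$. We also write $\|u\|_\infty\stackrel{\text{def}}{=}\sup_x|u(x)|$.

## 2 Approximation results in $L_\infty$-norm

If $\|V_{n+1}-\mathcal TV_n\|_\infty\le\varepsilon$ for all $n$, then (Singh & Yee, 1994; Bertsekas & Tsitsiklis, 1996)

$$\limsup_{n\to\infty}\|V^*-V_n\|_\infty\le\frac{\varepsilon}{1-\gamma},\qquad \|V^*-V^{\pi_n}\|_\infty\le\frac{2\gamma}{1-\gamma}\|V^*-V_n\|_\infty. \tag{2}$$

Both bounds hold because Bellman operators contract the $L_\infty$-norm. In a weighted norm they may expand distances. For instance, let $\mu$ be uniform on $N$ states, let every transition lead to state 1, and let $V-W$ be the indicator of that state. Then $\|\mathcal TV-\mathcal TW\|_{i,\mu}=\gamma N^{1/i}\|V-W\|_{i,\mu}$.

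Bounds of the form (2) need less than contraction, however.

## 3 Approximate orbits

Fix a seminorm $\|\cdot\|$ and an operator $F$ on vectors. Call $(U_k)_{k\ge0}$ a **$\delta$-orbit** of $F$ if $\|U_{k+1}-FU_k\|\le\delta$ for all $k$.

**Lemma 1** *Suppose that $F$ has a fixed point $U^*$ and that, for all $m\ge0$ and all vectors $V,W$,*

$$\|F^mV-F^mW\|\le\kappa_m\|V-W\|, \tag{3}$$

*where $\kappa_m\ge0$ and $S\stackrel{\text{def}}{=}\sum_{m\ge0}\kappa_m<\infty$. Then every $\delta$-orbit of $F$ satisfies $\limsup_{k\to\infty}\|U_k-U^*\|\le S\delta$.*

This is a standard kind of estimate. For contractions it is the stability theorem of Ostrowski (1967), and the summability condition is that of Weissinger (1952). The proof is the telescoping sum known in numerical analysis as Lady Windermere's fan (Hairer et al., 1993).

## 4 Lipschitz bounds

The assumption of (Munos, 2004) is the following.

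**Hypothesis 1** *There are numbers $h(m)$ with $\sum_{m\ge0}\gamma^mh(m)<\infty$ such that, for all $m\ge0$ and all policies $\sigma_1,\dots,\sigma_m$,*

$$\mu P^{\sigma_1}\cdots P^{\sigma_m}\le h(m)\,\mu. \tag{4}$$

For finite $X$, Munos also asks that the sum be much smaller than the number of states. This makes the bound informative, but we do not need it.

**Lemma 2** *If (4) holds, every Bellman operator satisfies (3) in $L_{i,\mu}$-norm with $\kappa_m=\gamma^mh(m)^{1/i}$.*

The ingredients of the proof are known. The one-step inequality (7) below is used by de Farias and Van Roy (2003), and Chen and Jiang (2019) likewise replace a maximum over actions by an auxiliary policy. Jensen's inequality enters as it does in (Tsitsiklis & Van Roy, 1997) for a stationary distribution. Contraction after several steps goes back to Denardo (1967) in dynamic programming. Ávila Pires and Szepesvári (2016) use Lipschitz constants in weighted norms to analyze model-based methods.

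## 5 Approximation results in $L_1$ and $L_2$-norms

The cases $i=1$ and $i=2$ of the next statement are Theorem 2 of (Munos, 2004).

**Theorem 1** *Let $i\ge1$ and let $\mu$ satisfy Hypothesis 1. Let $\rho_n^\lambda=(1-\lambda)\mu+\lambda\rho_n$, where $0\le\lambda<1$ and the $\rho_n$ are arbitrary distributions. If $\|V_{n+1}-\mathcal TV_n\|_{i,\rho_n^\lambda}\le\varepsilon$ for all $n\ge0$, then*

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{i,\mu}\le\frac{2\gamma}{(1-\gamma)^2}\left(\frac{C}{1-\lambda}\right)^{1/i}\varepsilon, \tag{5}$$

*where $C=h(1)\big[(1-\gamma)\sum_{m\ge0}\gamma^mh(m)\big]^2$.*

The proof applies Lemma 1 to two sequences:

1. The iterates $V_0,V_1,\dots$ form an approximate orbit of $\mathcal T$, so they end up near $V^*$.
2. The *constant* sequence $V^*,V^*,\dots$ is an approximate orbit of $\mathcal T^{\pi_n}$, because this operator agrees with $\mathcal T$ at the nearby point $V_n$. So $V^*$ is near $V^{\pi_n}$.

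Each application costs a factor $S$, and passing from $\mathcal T$ to $\mathcal T^{\pi_n}$ costs $2\kappa_1$. The result is

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{i,\mu}\le 2\kappa_1S^2\,\frac{\varepsilon}{(1-\lambda)^{1/i}}, \tag{6}$$

which implies (5) and explains both the factor $h(1)$ and the square in $C$.

### 5.1 What has been simplified?

The proof in (Munos, 2004) passes through five lemmas and an intermediate theorem. It bounds $V^*-V_n$ separately from above and from below. It inserts both bounds into a resolvent inequality for the greedy policy and normalizes the result into a mixture of stochastic matrices. This produces a doubly indexed family of distributions, each of which must then be compared with $\mu$.

Chen and Jiang (2019) avoid the two-sided bounds. They work with $Q$-functions, assume one concentration constant for all horizons, and bound the mean loss, so their statement is not (5). Their argument still has two separate parts. One is an error recursion in which the weighting distribution changes at every step. The other is a performance-difference expansion along the trajectories of the greedy policy.

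Here Lemma 1 does both jobs, and everything is measured in the norm in which the conclusion is stated. The proof has no performance-difference lemma, no resolvent and no family of auxiliary norms. It uses neither an optimal policy nor the inequality $V^\pi\le V^*$. Transition matrices appear only in Lemma 2, which does not involve the algorithm or its errors.

The shorter argument also gives slightly more, since (6) needs only (4) and $S<\infty$. For example, if $h(m)=\beta^m$ and $i=2$, then (6) is finite whenever $\gamma^2\beta<1$, whereas (5) needs $\gamma\beta<1$.

### 5.2 Illustration on the bound with two distributions

The later version (Munos, 2007) measures the loss under a second distribution $\nu$ and has a finer constant. The same telescoping recovers that bound too. This is not needed for Theorem 1.

**Proposition 1** *Let $i\ge1$. Suppose that $\nu P^{\sigma_1}\cdots P^{\sigma_m}\le c(m)\mu$ for all $m\ge1$ and all policies, and that $C_2\stackrel{\text{def}}{=}(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)$ is finite. If $\|V_{n+1}-\mathcal TV_n\|_{i,\mu}\le\varepsilon$ for all $n$, then*

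$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{i,\nu}\le\frac{2\gamma}{(1-\gamma)^2}\,C_2^{1/i}\,\varepsilon.$$

## 6 Conclusion

Hypothesis 1 bounds the Lipschitz constants of the powers of the Bellman operators in $L_{i,\mu}$-norm. Given those constants, the weighted-norm theorem follows from the triangle inequality. It is the classical pair of bounds (2), with $S$ in place of $1/(1-\gamma)$ and $\kappa_1$ in place of the remaining factor $\gamma$.

## A Appendix: proof of the results

**Proof of Lemma 1.** Join $U_k$ to $U^*=F^kU^*$ through the points $FU_{k-1},F^2U_{k-2},\dots,F^kU_0$. By (3),

$$\begin{aligned}\|U_k-U^*\|&\le\sum_{m=0}^{k-1}\|F^mU_{k-m}-F^m(FU_{k-m-1})\|+\|F^kU_0-F^kU^*\|\\&\le S\delta+\kappa_k\|U_0-U^*\|.\end{aligned}$$

Since $S<\infty$, we have $\kappa_k\to0$. □

**Proof of Lemma 2.** Let $F$ be a Bellman operator and put $u=|V-W|$. Since $|\sup f-\sup g|\le\sup|f-g|$ and the rewards cancel,

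$$|FV-FW|(x)\le\gamma\sup_{a}\sum_yp(x,a,y)\,u(y). \tag{7}$$

Choosing a maximizing action at each $x$ gives a policy $\sigma$, depending on $V$ and $W$, with $|FV-FW|\le\gamma P^\sigma u$. Using this $m$ times gives $|F^mV-F^mW|\le\gamma^mPu$ for some product $P=P^{\sigma_1}\cdots P^{\sigma_m}$. As $P$ is stochastic, Jensen's inequality and (4) yield

$$\|Pu\|_{i,\mu}^i=\mu\,(Pu)^i\le\mu P(u^i)\le h(m)\,\|u\|_{i,\mu}^i,$$

which proves the claim.

If $A$ is infinite and the supremum in (7) is not attained, take $\theta>1$ and choose actions that reach a fraction $1/\theta$ of it. The bound then holds with an extra factor $\theta^m$, and we let $\theta\downarrow1$. □

**Proof of Theorem 1.** Write $\|\cdot\|$ for $\|\cdot\|_{i,\mu}$ and let $\kappa_m=\gamma^mh(m)^{1/i}$. The weights $(1-\gamma)\gamma^m$ sum to one and $t\mapsto t^{1/i}$ is concave, so

$$S=\sum_{m\ge0}\kappa_m\le\frac1{1-\gamma}\Big[(1-\gamma)\sum_{m\ge0}\gamma^mh(m)\Big]^{1/i}<\infty. \tag{8}$$

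By Lemma 2, Lemma 1 therefore applies to every Bellman operator.

Since $(1-\lambda)\mu\le\rho_n^\lambda$, the sequence $(V_n)$ is a $\delta$-orbit of $\mathcal T$ with $\delta=\varepsilon/(1-\lambda)^{1/i}$. Hence

$$\limsup_{n\to\infty}\|V^*-V_n\|\le S\delta. \tag{9}$$

Now fix $n$. Since $V^*=\mathcal TV^*$ and $\mathcal TV_n=\mathcal T^{\pi_n}V_n$,

$$\|V^*-\mathcal T^{\pi_n}V^*\|\le\|\mathcal TV^*-\mathcal TV_n\|+\|\mathcal T^{\pi_n}V_n-\mathcal T^{\pi_n}V^*\|\le2\kappa_1\|V^*-V_n\|.$$

Thus the constant sequence $V^*,V^*,\dots$ is a $2\kappa_1\|V^*-V_n\|$-orbit of $\mathcal T^{\pi_n}$, whose fixed point is $V^{\pi_n}$. Hence

$$\|V^*-V^{\pi_n}\|\le2\kappa_1S\,\|V^*-V_n\|. \tag{10}$$

Combining (9) and (10) gives (6). By (8), $\kappa_1S^2\le\gamma C^{1/i}/(1-\gamma)^2$, which gives (5). □

This completes the proof of the main theorem. What follows concerns only Section 5.2.

**Proof of Proposition 1.** Put $K_m=\gamma^mc(m)^{1/i}$. Concavity, now with the weights $(1-\gamma)^2m\gamma^{m-1}$, gives

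$$\sum_{m\ge1}mK_m\le\frac{\gamma}{(1-\gamma)^2}\,C_2^{1/i}<\infty.$$

The proof of Lemma 2 shows that any composition $G$ of $t\ge1$ Bellman operators satisfies $\|GV-GW\|_{i,\nu}\le K_t\|V-W\|_{i,\mu}$. Apply such a $G$ to the points $V_n,\mathcal TV_{n-1},\dots,\mathcal T^nV_0,V^*$ and telescope as in Lemma 1:

$$\|GV_n-GV^*\|_{i,\nu}\le B_t\stackrel{\text{def}}{=}\varepsilon\sum_{m\ge t}K_m+K_{t+n}\|V_0-V^*\|_{i,\mu}.$$

Let $F=\mathcal T^{\pi_n}$. Since $F^tV^*\to V^{\pi_n}$ uniformly and $V^*=\mathcal TV^*$,

$$V^*-V^{\pi_n}=\sum_{t\ge1}\big(F^{t-1}\mathcal TV^*-F^tV^*\big).$$

The compositions $F^{t-1}\mathcal T$ and $F^t$ agree at $V_n$, so the $t$-th term has $L_{i,\nu}$-norm at most $2B_t$. Summing over $t$,

$$\|V^*-V^{\pi_n}\|_{i,\nu}\le2\varepsilon\sum_{m\ge1}mK_m+2\|V_0-V^*\|_{i,\mu}\sum_{m>n}K_m,$$

and the last sum tends to zero as $n\to\infty$. □
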